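\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\let\eps=\varepsilon
\let\kap=\varkappa
\let\ls=\leqslant
\let\gs=\geqslant
\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of exact confidence intervals\\ for the extended Orey index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubilius and Melichov constructed non-asymptotic confidence intervals for the Orey index of a Gaussian process from a concentration inequality whose proof uses Malliavin calculus. Their theorem is proved here, with the same endpoints and confidence level, by diagonalizing a covariance matrix and applying the inequalities of Jensen and Markov once each. The proof needs only a bound on the eigenvalues of this matrix in place of a bound on its absolute row sums.

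\medskip\noindent
{\small\emph{Keywords}: confidence intervals, Orey index, Gaussian quadratic forms, Jensen's inequality}
\end{abstract}

\section{Introduction}

Let $X=\{X(t)\colon t\in[0,T]\}$ be a centered Gaussian process, and write $\sigma_X(s,t)$ for the standard deviation of $X(t)-X(s)$. Suppose that two numbers $\gamma\in(0,1)$ and $\kap>0$ describe the small increments of $X$ in the following sense:

\smallskip
(C1)\quad $\sigma_X(0,\delta)\asymp\delta^\gamma$ as $\delta\downarrow0$;

\smallskip
(C2)\quad whenever $\varphi\colon(0,T]\to[0,\infty)$ is continuous, with $\varphi(\delta)\to0$ and $\varphi(\delta)/\delta\to\infty$ as $\delta\downarrow0$,
\[
\lim_{\delta\downarrow0}\ \sup_{\varphi(\delta)\ls t\ls T-\delta}\ \sup_{0<h\ls\delta}
\bigg|\frac{\sigma_X(t,t+h)}{\kap h^\gamma}-1\bigg|=0.
\]
Then $\gamma$ is the extended Orey index of $X$ (see \cite{K}). For fractional Brownian motion (fBm) it is the Hurst index. Sub-fractional and bifractional Brownian motions give examples with non-stationary increments.

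Confidence intervals for the Hurst index that are valid at a fixed sample size were found by Breton et al.\ \cite{BNP} and sharpened by Breton and Coeurjolly \cite{BC}. Kubilius and Melichov \cite[Theorem 6]{KM} carried the construction over to the Orey index. The only proof of their theorem known to us has three stages. First, the centered quadratic variation is written as a double Wiener--It\^o integral, and the density formula of Nourdin and Viens \cite{NV}, a result of Malliavin calculus, is applied to it. Second, a differential inequality for a truncated Laplace transform is derived and solved, and the truncation is removed \cite[Proposition 3]{BC}. Third, the hypothesis of the resulting tail bound is verified by a pathwise estimate of an auxiliary quadratic form \cite[Proposition 4]{KM}.

The aim of this note is to replace all three stages by one short computation, Lemma \ref{tail}. Its ingredients are classical. Chernoff's method for weighted sums of squared Gaussian variables is used, for example, by Laurent and Massart \cite{LM}. The closest argument is due to Janson \cite{J}, who bounds both tails of a sum of geometric or exponential variables by comparing each summand, through convexity, with the heaviest one. Lemma \ref{tail} is a centered $\chi^2$ version of that argument. The corresponding upper tail bound for gamma variables appears in Li and Tkocz \cite{LT}, and related bounds for Gaussian quadratic forms are given in \cite{H} and \cite{M}. We therefore do not claim the inequality as new. Our observation is that this argument gives exactly the tail functions of \cite{KM}, both at once and directly from the assumptions made there.

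Section 2 contains the theorem and its complete proof, which uses none of the results cited above. In Section 3 we check its assumptions for two processes treated in \cite{KM} and obtain smaller constants.

\section{Confidence intervals}

We begin with the tail bound. It concerns the right tail if $y>0$ and the left tail if $y<0$. The Euclidean norm is denoted by $|\cdot|$.

\begin{lem}\label{tail}
Let $\upsilon,\tau>0$, and let $Y$ be a centered Gaussian vector whose covariance matrix has all eigenvalues at most $\upsilon$ and trace at most $\tau$. Put $Q=|Y|^2-\E|Y|^2$. Then for all $y>-\tau$, $y\ne0$,
\begin{equation}\label{bound}
\pr(Q/y\gs1)\ls e^{-y/(2\upsilon)}\Big(1+\frac y\tau\Big)^{\tau/(2\upsilon)}.
\end{equation}
\end{lem}

\begin{proof}
Passing to an orthonormal eigenbasis of the covariance matrix, we see that $Q$ has the law of $\sum_i\lambda_i(\xi_i^2-1)$, where the $\lambda_i\in[0,\upsilon]$ are the eigenvalues and the $\xi_i$ are independent standard normal variables. Set $t=y/(\tau+y)<1$ and $Z_i=e^{t(\xi_i^2-1)/2}$. Then
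\[
M:=\E Z_i=e^{-t/2}(1-t)^{-1/2}\gs1,
\]
since $1-t\ls e^{-t}$. Each function $x\mapsto x^{\lambda_i/\upsilon}$ is concave, so independence and Jensen's inequality give
\[
\E e^{tQ/(2\upsilon)}=\prod_i\E\big(Z_i^{\lambda_i/\upsilon}\big)\ls\prod_iM^{\lambda_i/\upsilon}\ls M^{\tau/\upsilon}.
\]
As $ty>0$, the event $\{Q/y\gs1\}$ equals $\{tQ\gs ty\}$. By Markov's inequality its probability is at most
\[
e^{-ty/(2\upsilon)}M^{\tau/\upsilon}=e^{-t(\tau+y)/(2\upsilon)}(1-t)^{-\tau/(2\upsilon)}.
\]
This is (\ref{bound}), because $t(\tau+y)=y$ and $(1-t)^{-1}=1+y/\tau$.
\end{proof}

Now we recall the interval of \cite{KM}. Fix an integer $n>\max(1,T)$, and put $m=n-1$ and $t_k=kT/n$. For $1\ls k\ls m$ define
\[
\Delta^{(2)}_{k,n}X=X(t_{k+1})-2X(t_k)+X(t_{k-1}),\qquad
Y_k=\frac{(n/T)^\gamma}{\kap\sqrt{4-4^\gamma}}\,\Delta^{(2)}_{k,n}X.
\]
Let $D=(d_{jk})$ be the covariance matrix of $Y=(Y_1,\dots,Y_m)$, and set
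\[
S_n=\frac1m\sum_{k=1}^m\big(\Delta^{(2)}_{k,n}X\big)^2,\qquad
\nu_n=\max_{1\ls k\ls m}\sum_{j=1}^m|d_{kj}|.
\]
Given constants $\eps_n\gs0$ and $\upsilon_n>0$, let
\[
\Phi_n(z)=\exp\bigg\{-\frac{z\sqrt m}{2\upsilon_n}\bigg\}
\bigg(1+\frac{z}{(1+\eps_n)\sqrt m}\bigg)^{\frac{(1+\eps_n)m}{2\upsilon_n}},\qquad z>-(1+\eps_n)\sqrt m.
\]
The tail functions $\varphi_{r,n}(z;\upsilon_n,\eps_n)$ and $\varphi_{l,n}(z;\upsilon_n,\eps_n)$ of \cite{KM} are $\Phi_n(z)$ and $\Phi_n(-z)$. The function $\Phi_n$ increases strictly from $0$ to $1$ to the left of the origin and decreases strictly to $0$ to the right of it. Hence, for $\alpha\in(0,1)$, the relations
\[
\Phi_n(-q_l)=\Phi_n(q_r)=\frac\alpha2,\qquad x_l=1-\frac{q_l}{\sqrt m},\qquad x_r=1+\frac{q_r}{\sqrt m}
\]
determine $q_l,q_r>0$ and $x_l,x_r$ uniquely.

Finally, $g_{n,T}(x)=2x\ln(n/T)-\ln(4-4^x)$ maps $(0,1)$ increasingly onto $(-\ln3,\infty)$. Define the non-decreasing function
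\[
G(s)=\begin{cases}0,& s\ls1/3,\\ g_{n,T}^{-1}(\ln s),& s>1/3,\end{cases}
\]
and put
\[
\gamma_n^{\inf}(\alpha)=G\bigg(\frac{x_l-\eps_n}{S_n}\,\kap^2\bigg),\qquad
\gamma_n^{\sup}(\alpha)=G\bigg(\frac{x_r+\eps_n}{S_n}\,\kap^2\bigg).
\]
These are the endpoints of \cite[Theorem 6]{KM}, with the truncations collected in $G$ (see also Remark \ref{index}). If $S_n=0$, which has probability zero unless $D=0$, we take them to be $0$ and $1$.

\begin{thm}[Kubilius and Melichov]\label{main}
Let $\alpha\in(0,1)$. If $\nu_n\ls\upsilon_n$ and
\begin{equation}\label{trace}
\bigg|\frac1m\sum_{k=1}^md_{kk}-1\bigg|\ls\eps_n,
\end{equation}
then
\[
\pr\big(\gamma_n^{\inf}(\alpha)\ls\gamma\ls\gamma_n^{\sup}(\alpha)\big)\gs1-\alpha.
\]
\end{thm}

\begin{proof}
If $Dv=\lambda v$ with $v\ne0$, then at a coordinate where $|v_k|$ is largest we have $\lambda|v_k|\ls\nu_n|v_k|$. So all eigenvalues of $D$ are at most $\upsilon_n$. By (\ref{trace}), Lemma \ref{tail} applies with $\upsilon=\upsilon_n$ and $\tau=(1+\eps_n)m$. For $y=z\sqrt m$ the right side of (\ref{bound}) is $\Phi_n(z)$. Taking $z=-q_l$ and $z=q_r$, we find that, with probability at least $1-\alpha$,
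\[
-q_l\sqrt m\ls|Y|^2-\tr D\ls q_r\sqrt m.
\]
Divide by $m$ and use (\ref{trace}) to get
\[
x_l-\eps_n\ls\frac{|Y|^2}{m}=\frac{S_n}{\kap^2}\,e^{g_{n,T}(\gamma)}\ls x_r+\eps_n.
\]
If $S_n=0$, the interval is $[0,1]$ and contains $\gamma$. Otherwise multiply by $\kap^2/S_n$ and apply $G$. The middle term becomes $\gamma$, and the outer terms become the two endpoints.
\end{proof}

\begin{rem}\label{spectral}\rm
The assumption $\nu_n\ls\upsilon_n$ served only to bound the eigenvalues of $D$. Thus $\upsilon_n$ may be any positive upper bound for them. The assumption $\eps_n\downarrow0$ of \cite{KM} is not needed. As in \cite{KM}, computing the interval from data requires $\kap$, $\eps_n$ and $\upsilon_n$ to be known.
\end{rem}

\begin{rem}\label{index}\rm
In \cite{KM} our $q_l,q_r$ are introduced with the subscript $n$, but are then written with the subscript $n-1$, the number of summands. The proof given there uses them as quantiles of $\Phi_n$, as we do. They cannot be read as quantiles of $\Phi_{n-1}$. Indeed, take Brownian motion, $\eps_n=n^{-2}$ and $n\gs5$. That reading gives $q_l<(1+\eps_{n-1})\sqrt{m-1}$, and so, for every $\alpha$,
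\[
x_l-\eps_n\gs c:=1-\sqrt{1-1/m}-2/m^2>0.
\]
The interval would then miss $\gamma$ with probability at least $\pr(|Y|^2<cm)>0$, however small $\alpha$ is.
\end{rem}

\section{Applications}

This section is not part of the proof of Theorem \ref{main}. Let $B^H$ be a standard two-sided fBm. Its normalized second differences
\[
U_k=\frac{(n/T)^H}{\sqrt{4-4^H}}\,\Delta^{(2)}_{k,n}B^H,\qquad k\in\mathbb Z,
\]
form a stationary sequence with unit variance. Breton and Coeurjolly \cite[Section 3.2 and Appendix A]{BC} showed that its correlation function $\rho_H$ satisfies
\begin{equation}\label{rho}
\sum_{r\in\mathbb Z}|\rho_H(r)|\ls\frac83\qquad\mbox{for all }H\in(0,1).
\end{equation}

\subsection{Sub-fractional Brownian motion}

This process has the law of $(B^H(t)+B^H(-t))/\sqrt2$, $t\gs0$ (see \cite{BGT}). Here $\gamma=H$ and $\kap=1$. The constants in \cite[Lemmas 8 and 9]{KM} are $\upsilon_n=9/2$ and an $\eps_n$ of order $n^{-2/3}$.

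\begin{lem}
For sub-fractional Brownian motion with any $H\in(0,1)$, Theorem \ref{main} applies with $\upsilon_n=8/3$ and $\eps_n=5/(6(n-1))$.
\end{lem}

\begin{proof}
We may take $Y_k=(U_k+U_{-k})/\sqrt2$, so $d_{kj}=\rho_H(k-j)+\rho_H(k+j)$. For fixed $k$ the integers $k\pm j$, $1\ls j\ls m$, are distinct. Hence $\nu_n\ls8/3$ by (\ref{rho}). Since $\rho_H$ is even and $\rho_H(0)=1$, we also have $|\tr D-m|\ls\sum_{k=1}^m|\rho_H(2k)|\ls\frac12\big(\frac83-1\big)=\frac56$.
\end{proof}

\subsection{Bifractional Brownian motion}

For $H,K\in(0,1)$ this is the centered Gaussian process with covariance
\[
F(s,t)=2^{-K}\big((s^{2H}+t^{2H})^K-|s-t|^{2HK}\big).
\]
Here $\gamma=HK$ and $\kap^2=2^{1-K}$. The value $\upsilon_n=5.005$ is given in \cite[Lemma 13]{KM} for $H<1/2$. By Remark \ref{spectral} there is no need to estimate the individual off-diagonal entries of $D$. We use instead the covariance identity of Lei and Nualart \cite{LN}.

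\begin{lem}
For bifractional Brownian motion with any $H,K\in(0,1)$, all eigenvalues of $D$ are at most $8/3$. Thus the conclusion of Theorem \ref{main} holds with $\upsilon_n=8/3$ and any $\eps_n$ satisfying {\rm(\ref{trace})}.
\end{lem}

\begin{proof}
Let $R$ be the covariance function of $B^{HK}$, and put $a=s^{2H}$, $b=t^{2H}$. Then
\[
2^K\big(\kap^2R(s,t)-F(s,t)\big)=a^K+b^K-(a+b)^K
=\frac{K}{\Gamma(1-K)}\int_0^\infty\frac{(1-e^{-ax})(1-e^{-bx})}{x^{1+K}}\,dx.
\]
The right side is a positive semidefinite kernel in $(s,t)$. Taking second differences in both variables and normalizing shows that the matrix $(\rho_{HK}(j-k))_{j,k\ls m}-D$ is positive semidefinite. The eigenvalues of $(\rho_{HK}(j-k))_{j,k\ls m}$ are at most $8/3$ by (\ref{rho}), and hence so are those of $D$.
\end{proof}

\end{document}
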